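# What is a linear demand model worth? The exact order of the price of misspecification in dynamic pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller prices $d$ products over a known horizon of $T$ periods without knowing the demand curve. Demand shocks are additive and Gaussian with known covariance, and expected revenue falls off quadratically from an interior maximizer. It is known that regret of order about $\sqrt T$ is attainable whether or not demand is linear. We determine the *difference* between the two cases. If demand is known to be linear, the best attainable regret is $d\sigma_*\sqrt T$ up to $O(\log T)$, where $\sigma_*$ is the standard deviation of one period's revenue at the optimal prices. If demand is only known to have $k\ge3$ bounded derivatives, the smallest worst-case excess over this same amount is of exact order $T^{(k-1)/(4k-6)}$. The price of misspecification is therefore a vanishing fraction of the cost of learning, yet it exceeds order $T^{1/4}$ for every $k$. It is the cost of finding out how much to experiment.

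**Keywords:** model misspecification, dynamic pricing, second-order minimax regret, experimental design, stochastic approximation.

## 1 Introduction

Cochran (1973) summed up the predicament of the designer of a nonlinear experiment in one line:

> *"You tell me the value of θ and I promise to design the best experiment for estimating θ."*

A seller who experiments with prices is in this position. How far she should vary them depends on how sharply revenue falls away from its peak, and this curvature is unknown. When demand is linear, its slope determines the curvature, so the experiments that locate the peak also tell her how to experiment. When demand may be nonlinear, the two tasks come apart. This paper shows that their separation determines the cost of being unable to trust a linear model.

### 1.1 The problem and key questions

Besbes and Zeevi (2015) asked how much a seller loses because her linear demand model is wrong, and called this loss the price of misspecification. They distinguished it from the statistical loss that she would incur even if the model were right. For one product, and under a curvature condition, they bounded the total regret of a policy built on local linear fits by $O(\sqrt T\log^2T)$. Regret of order $\sqrt T$ is unavoidable for linear demand, so linear models are sufficient as far as growth rates go.

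A comparison of growth rates does not measure the price of misspecification. It is compatible with a price that is many times the statistical loss, and also with a price of zero. We therefore ask two questions. Can a seller who does not know the form of demand match the regret of one who knows that it is linear, leading constant included? If so, how large is the gap that remains?

### 1.2 Main findings and qualitative insights

We consider $d$ products, a known horizon, and additive Gaussian shocks with known covariance. Revenue has an interior maximizer with quadratic growth, but need not be concave or unimodal.

We first identify the statistical loss. For linear demand it equals $d\sigma_*\sqrt T$, to within $O(\log T)$ (Theorem 1). In words, learning costs $d$ standard deviations of a clairvoyant's cumulative revenue.

We then suppose only that demand has $k\geq 3$ bounded derivatives. One policy has regret at most $d\sigma_*\sqrt T+CT^{\gamma_k}$ on every such curve (Theorem 2), where

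$$\gamma_k=\frac{k-1}{4k-6}.$$

Conversely, every policy has regret at least $d\sigma_*\sqrt T+cT^{\gamma_k}$ on some curve close to a linear one (Theorem 3). The bounds match without logarithmic factors.

| What is known about demand | Smallest worst-case regret in excess of $d\sigma_*\sqrt T$ |
|---|---|
| two bounded derivatives | at least of order $T^{1/2}$ |
| three bounded derivatives | of order $T^{1/3}$ |
| $k\ge3$ bounded derivatives | of order $T^{\gamma_k}$, with $\gamma_k\downarrow 1/4$ |
| linear | between $-C$ and $C\log T$ |

With three derivatives, then, knowing that demand is linear is worth nothing to first order. With only two, this is false. No finite number of derivatives replaces the linear model at second order, because experiments wide enough to reveal the curvature cannot be fully trusted about the slope at the peak.

**The remainder of the paper.** Section 2 formulates the problem and treats linear demand. Sections 3 and 4 give the upper and lower bounds, and Section 5 discusses their scope. Proofs are in Appendices A, B and C.

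### 1.3 Review of related work

For parametric demand, regret of order $\sqrt T$, in some cases up to slowly growing factors, was established by Broder and Rusmevichientong (2012), den Boer and Zwart (2014) and Keskin and Zeevi (2014). Kleinberg and Leighton (2003) and Cope (2009) obtained such rates without a parametric form. Later work on misspecification considers omitted feature effects (Nambiar et al. 2019) and omitted competitors (Light and Wang 2026, Wu and Zeevi 2026). These papers study growth rates or limiting prices.

In noisy optimization, the order $d\sqrt T$ for smooth strongly convex objectives is known, and quadratic objectives have the same order; see Shamir (2013) and Lattimore (2024). The closest exact result is that of Yu et al. (2023). They find the leading constant of the terminal error for a quadratic objective with known Hessian, and attain it up to a constant factor using a pilot estimate of the Hessian. In their problem experiments carry no revenue cost. We are not aware of published work that identifies the leading constant, or the next term, of cumulative regret over the nonparametric classes considered here.

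Several of our tools are classical. The lower bounds use the integration by parts behind the van Trees inequality (Gill and Levit 1995), which Keskin and Zeevi (2014) applied to pricing. The cosine-squared prior comes from second-order minimax estimation (Levit 1980, Bickel 1981). That a nonparametric nuisance can surface only at second order is known in estimation (Dalalyan et al. 2006). Our policy combines the symmetric differences of Kiefer and Wolfowitz (1952) with an estimated optimal gain, as in Venter (1967) and Lai and Robbins (1979). The main new step is a stability argument. It shows that any nearly optimal policy must tune its realized price dispersion to the true curvature more precisely than its data allow.

## 2 Problem Formulation and the Well-Specified Benchmark

### 2.1 The model

In each period $t=1,\dots,T$ the seller posts $p_t\in\mathcal X=[p^{(l)},p^{(h)}]^d$, where $p^{(l)}>0$, and observes

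$$D_t=\lambda(p_t)+\varepsilon_t\in\mathbb R^d .$$

The shocks are independent $N(0,\Sigma)$ vectors, and $\Sigma$ is positive definite. Expected revenue is $r(p)=p^\top\lambda(p)$. Realized revenue at price $p$ has standard deviation $\sigma(p)=(p^\top\Sigma p)^{1/2}$. We write $|\cdot|$ for the Euclidean norm of a vector or array.

Fix $L,\mu,\zeta>0$ and an integer $k\ge2$. The class $\mathcal F_k$ consists of the $C^k$ curves $\lambda$ with two properties:

i.) All partial derivatives of $\lambda$ of orders $0,\dots,k$ are bounded by $L$.

ii.) $r$ has a maximizer $p^*$ at distance at least $\zeta$ from the boundary of $\mathcal X$, and
$$\Delta(p):=r(p^*)-r(p)\ge\mu|p-p^*|^2\qquad\text{for all }p\in\mathcal X.$$

Put $\sigma_*=\sigma(p^*)$ and $Q=-\tfrac12\nabla^2r(p^*)$. Let $\mathcal L$ be the set of linear curves $\lambda(p)=a-Bp$ in $\mathcal F_k$. For these, $Q=(B+B^\top)/2$ and $p^*=(2Q)^{-1}a$.

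To exclude degenerate classes, we assume that some linear curve $\lambda^\circ$ satisfies i.) and ii.) with a smaller $L$ and larger $\mu$ and $\zeta$. Its revenue function, optimal price and curvature matrix are denoted by $r^\circ$, $p^\circ$ and $Q^\circ$.

A policy chooses $p_t$, possibly at random, from past observations. It may use $T$, $\Sigma$ and the constants defining the class. Constants $c,C>0$ may change from line to line. They may depend on $d,k,\mathcal X,L,\mu,\zeta,\Sigma$ and $\lambda^\circ$, but not on $T$, the policy or the curve.

### 2.2 Performance metric

The regret of a policy $\pi$ is $R(\pi,\lambda,T)=\mathbb E\sum_{t\le T}\Delta(p_t)$. For a class $\mathcal F$, define the *minimax excess regret*

$$\mathcal E(\mathcal F,T)=\inf_\pi\ \sup_{\lambda\in\mathcal F}\ \Big\{R(\pi,\lambda,T)-d\sigma_*\sqrt T\Big\}.$$

The subtracted term depends on $\lambda$ only through $p^*$. A nonlinear curve is thus held to the same standard as a linear curve with the same optimal price. The next result shows that this is the right standard.

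### 2.3 The cost of learning when the linear model is correct

**Theorem 1 (linear demand)**

*i.) There is a policy with $R(\pi,\lambda,T)\le d\sigma_*\sqrt T+C\log T$ for all $\lambda\in\mathcal L$ and $T\ge2$.*

*ii.) Let $\mathcal O$ be a nonempty open set of coefficients $(a,B)$ whose curves lie in $\mathcal L$. There is a constant $C_{\mathcal O}$ such that, for every $T$ and every policy, some curve in $\mathcal O$ has $R(\pi,\lambda,T)\ge d\sigma_*\sqrt T-C_{\mathcal O}$.*

In particular, $|\mathcal E(\mathcal L,T)|\le C\log T$. We define the **price of misspecification** as

$$\mathcal E(\mathcal F_k,T)-\mathcal E(\mathcal L,T).$$

This is the additional loss that the seller must accept, however she prices, once demand may fail to be linear.

For intuition on the leading term, take $d=1$. Experiments with total squared price deviation $J$ cost $QJ$. They estimate marginal revenue with variance $\sigma_*^2/J$, which leads to a further loss of $\sigma_*^2/(4QJ)$ per period. The total,

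$$QJ+\frac{T\sigma_*^2}{4QJ},\tag{1}$$

has minimum $\sigma_*\sqrt T$, attained at $J=\sigma_*\sqrt T/(2Q)$. The minimum does not involve the curvature $Q$, but the minimizer does.

## 3 Matching the linear benchmark without the linear model

### 3.1 The pricing policy

Let $k\ge3$ and set

$$\delta=T^{-1/(8k-12)},\qquad\kappa=\delta^{k-2},\qquad\rho=\kappa\delta,\qquad m=\lceil\kappa^{-2}\rceil .$$

These quantities satisfy

$$\kappa\rho=T^{-1/4},\qquad\kappa^2\sqrt T=\rho^{-2}=T^{\gamma_k},\qquad\delta^{k-3}\rho=\kappa^2.\tag{2}$$

Fix $\Lambda$ such that $\Delta(p)\le\Lambda|p-p^*|^2$ throughout $\mathcal F_k$.

**Calibrated pricing scheme $\hat\pi$**

**Step 1: Localization.** Start with any $x\in\mathcal X$ and $h=\operatorname{diam}\mathcal X$. While $h>\delta$, do the following. Take a smallest net of $\{p\in\mathcal X:|p-x|\le h\}$ with covering radius $h\sqrt{\mu/(8\Lambda)}$. Post each of its points $\lceil h^{-4}\log^2T\rceil$ times. Move $x$ to the point with the highest average revenue, and halve $h$.

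**Step 2: Calibration.** Let $\mathcal G=\{0,\dots,k-1\}^d/(k\sqrt d)$. Post each point of $x+\delta\mathcal G$ for $\lceil\delta^{-2k}\rceil$ periods. Fit a polynomial $\hat r$ of degree at most $k-1$ to the revenues by least squares. Let $\hat p_1$ maximize $\hat r$ on $\{|p-x|\le2\delta\}$, and put

$$\hat Q=-\tfrac12\nabla^2\hat r(\hat p_1),\qquad v_j=\hat Q^{-1/2}e_j,\qquad\nu=\frac{\sigma(\hat p_1)\sqrt T}{2m},$$

where $e_1,\dots,e_d$ are the coordinate vectors.

**Step 3: Local experiments.** For $i=1,\dots,m$, let $n_i=\lceil\rho^{-4}(i/m)^{1/4}\rceil$ and $\eta_i=\sqrt{\nu/(2n_i)}$. For each $j\le d$, post each of the prices $p^\pm_{ij}=\hat p_i\pm\eta_iv_j$ for $n_i$ periods. With $Y^\pm_{ij}$ the average revenues, set

$$g_{ij}=\frac{Y^+_{ij}-Y^-_{ij}}{2\eta_i}-\left[\frac{\hat r(p^+_{ij})-\hat r(p^-_{ij})}{2\eta_i}-v_j^\top\nabla\hat r(\hat p_i)\right],\qquad
\hat p_{i+1}=\hat p_i+\frac1{2i}\sum_jg_{ij}v_j .$$

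**Step 4: Commitment.** Post $\hat p_{m+1}$ in all remaining periods.

If an instruction is undefined or calls for an infeasible price, the policy posts a fixed feasible price from then on.

The first term of $g_{ij}$ is exactly the marginal revenue at $\hat p_i$, in direction $v_j$, of the linear demand model through the two observed average demands. Step 3 thus runs on local linear fits, as the scheme of Besbes and Zeevi (2015) does. The bracket is a bias correction, and it vanishes when $k=3$.

### 3.2 Theory

**Theorem 2 (upper bound)** *Let $k\ge3$. For all $\lambda\in\mathcal F_k$ and $T\ge2$,*

$$R(\hat\pi,\lambda,T)\le d\sigma_*\sqrt T+C\,T^{\gamma_k}.$$

### 3.3 Basic intuition underlying Theorem 2

The function (1) is flat at its minimum, so a relative error $\kappa$ in the curvature costs only about $\kappa^2\sqrt T$. Measuring the curvature to that accuracy with prices at distance $\delta$ from the peak takes $\kappa^{-2}\delta^{-4}$ periods and costs $(\kappa\delta)^{-2}$. Wide experiments are cheaper, but their bias $\delta^{k-2}$ must not exceed $\kappa$. Balancing the two costs under this constraint gives (2).

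## 4 The price of misspecification

The policy $\hat\pi$ pays separately for learning the curvature. Under linear demand, one set of experiments serves both purposes. The next theorem shows that no policy can make this saving over $\mathcal F_k$.

**Theorem 3 (lower bound)** *Let $k\ge2$ and $\epsilon>0$. There are $c>0$ and $T_0$, depending also on $\epsilon$, with the following property. For every $T\ge T_0$ and every policy $\pi$, some $\lambda\in\mathcal F_k$ with strongly concave revenue and $\|\lambda-\lambda^\circ\|_{C^k}\le\epsilon$ satisfies*

$$R(\pi,\lambda,T)\ge d\sigma_*\sqrt T+c\,T^{\gamma_k}.$$

Theorems 1–3 together give the main conclusion.

**Corollary 1** *In the model of Section 2, for every $d\geq1$ and every integer $k\ge3$,*

$$\mathcal E(\mathcal F_k,T)-\mathcal E(\mathcal L,T)=\Theta\big(T^{(k-1)/(4k-6)}\big)\qquad\text{as }T\to\infty .$$

The hard curves are well behaved. If $d=1$, $\lambda^\circ$ is positive and $\epsilon$ is small, they are positive and decreasing and satisfy the curvature condition of Besbes and Zeevi (2015).

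**Why can the same experiments not serve twice?** We construct curves for which an experiment at distance $y$ from the peak wastes a fraction of about $\min\{1,y^2/\delta^2\}$ of its cost, as far as locating the peak is concerned. A policy with excess regret at most $X$ must then satisfy two conditions.

First, its total waste is $O(X)$. This prevents it from detecting a local relative change in curvature much smaller than $1/(\delta\sqrt X)$.

Second, its realized price dispersion must equal the minimizer of (1) to relative accuracy $\sqrt X\,T^{-1/4}$. The dispersion is observable, so it is itself an estimator of the curvature with that accuracy.

The two conditions conflict unless $X$ is at least of order $T^{1/4}/\delta$. The smoothness constraint determines how small $\delta$ can be.

## 5 Discussion

### 5.1 Beyond pricing

Appendix B uses only realized revenues, and in Appendix C the likelihood depends on the unknown parameters only through them. Both proofs apply as written when $\sigma(\cdot)$ is a constant. This gives a two-term expansion for the problem of Kiefer and Wolfowitz (1952).

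**Corollary 2** *Suppose that choosing $p_t\in\mathcal X$ reveals $r(p_t)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$ and $T$ known. Let $k\ge3$, and let $r$ range over the $C^k$ functions that satisfy the bounds in i.) and condition ii.). Assume that some concave quadratic satisfies both with slack. Then the minimax cumulative regret is $d\sigma\sqrt T+\Theta(T^{\gamma_k})$.*

### 5.2 Modeling assumptions and directions for future research

The upper bounds use normality only through sub-Gaussian tails. The lower bounds use it fully. It also matters that the shock distribution does not depend on the price. With binary sales, for example, a correct parametric model may let the seller exploit distant prices at which noise is small. Our comparison is with the linear model, and other parametric families can be worth more.

The policy $\hat\pi$ uses the horizon and the smoothness $k$. We do not know the corresponding expansion for an unknown horizon, and we have not tracked how the second-order constants depend on $d$. It is also open whether a single policy can attain the bounds of Theorems 1 and 2 at once.

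## A Proofs for Section 2

**Preliminaries.** Auxiliary notation is local to each proof. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Regret never exceeds $CT$. In the upper bounds we may therefore assume that $T$ is large, and events of probability $O(1/T)$ cost $O(1)$.

In every integration by parts, the history is held fixed. The policy contributes a factor to the likelihood that is free of the parameter. The integrands are continuously differentiable in the parameter, vanish on the boundary of its range, and grow polynomially in the Gaussian observations. Hence Fubini's theorem applies and there are no boundary terms.

**Lemma A1** *If $x_1\le K$ and $x_{i+1}\le Ki^{-1/2}+\frac1{8i}\sum_{l\le i}x_l$, then $x_i\le3Ki^{-1/2}$.*

**Proof.** By induction and $\sum_{l\le i}l^{-1/2}\le2\sqrt i$, we get $x_{i+1}\le\frac74Ki^{-1/2}\le3K(i+1)^{-1/2}$. ■

**Proof of Theorem 1 i.).** Let $\Theta$ be the compact set of coefficients $\vartheta=(a,B)$ of curves in $\mathcal L$. On $\Theta$, the quantities $p^*$, $Q^{\pm1/2}$ and $\sigma_*^{\pm1/2}$ are bounded Lipschitz functions of $\vartheta$.

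*Experimentation.* Run $m=\lceil c_0\sqrt T\rceil$ rounds. Round $i$ starts from an estimate $\vartheta_i\in\Theta$ with associated values $\hat p_i,Q_i,\sigma_i$. It posts the $2d$ prices $\hat p_i\pm V_ie_j$, where

$$V_i=\big(\sigma_i\sqrt T/(4m)\big)^{1/2}Q_i^{-1/2}.$$

Choose $c_0$ so large that $|V_i|\le\zeta$. These prices are then feasible, and $V_i^{-1}$ is bounded. Estimate $(a,B)$ by least squares from this round alone. Let $\vartheta_{i+1}$ be a point of $\Theta$ nearest to the average of the first $i$ such estimates. The initial $\vartheta_1$ is arbitrary.

The errors of the single-round estimates are martingale differences with bounded fourth moments. Hence $\mathbb E|\vartheta_i-\vartheta|^2\le C/i$. The error in $B$ is $X_i=-\Xi_iV_i^{-1}$, where the columns of $\Xi_i$ are half-differences of shocks and are independent with covariance $\Sigma/2$.

Let $U=m^{-1}\sum_iX_i$, so that the average slope estimate is $\hat B=B+U$ and $\mathbb E|U|^4\le C/T$. Put $g=U^\top p^*$ and $H_i=(\sigma_i/\sigma_*)Q_i^{-1/2}QQ_i^{-1/2}$. Round $i$ costs

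$$2d\,\Delta(\hat p_i)+\frac{\sigma_*\sqrt T}{2m}\operatorname{tr}H_i .$$

Orthogonality of the $X_i$ gives

$$\frac T4\,\mathbb E[g^\top Q^{-1}g]=\frac{\sigma_*\sqrt T}{2m}\sum_i\mathbb E\operatorname{tr}H_i^{-1}.$$

Both $\Delta(\hat p_i)$ and $\operatorname{tr}(H_i+H_i^{-1})-2d$ are at most $C|\vartheta_i-\vartheta|^2$. Therefore

$$\text{(expected cost of the rounds)}+\frac T4\,\mathbb E[g^\top Q^{-1}g]\le d\sigma_*\sqrt T+C\log T.\tag{A1}$$

*Exploitation.* Restart the clock, post any $p_1$, and let $p_{t+1}$ be the projection onto $\mathcal X$ of

$$(\hat B+\hat B^\top)^{-1}\,\frac1t\sum_{s\le t}(D_s+\hat Bp_s).\tag{A2}$$

If the inverse does not exist, post any price. For a small constant $u_0$, the event $|U|>u_0$ has probability $O(1/T)$. Condition on experimentation data with $|U|\le u_0$, and define

$$\tilde p=p^*-(2Q+U^\top)^{-1}g,\qquad y_t=p_t-\tilde p .$$

The point $\tilde p$ is at distance at least $\zeta/2$ from the boundary, and $(\hat B+\hat B^\top)\tilde p=a+U\tilde p$. So (A2) equals $\tilde p+w_t$, where

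$$w_t=(\hat B+\hat B^\top)^{-1}(U\bar y_t+\bar\varepsilon_t)$$

and bars denote averages up to time $t$.

Projection gives $|y_{t+1}|\le|w_t|$ and $|y_{t+1}-w_t|\le2|w_t|^2/\zeta$. For small $u_0$, Lemma A1 yields $\|y_t\|_2+\|w_t\|_2\le Ct^{-1/2}$. It follows that $|\mathbb Ey_{t+1}|\le C(|U|t^{-1/2}+t^{-1})$. Expanding the quadratic $\Delta$ around $\tilde p$, the conditional regret of this phase is at most

$$T\Delta(\tilde p)+C(|U|^2\sqrt T+\log T).\tag{A3}$$

Moreover,

$$\Delta(\tilde p)\mathbf 1\{|U|\le u_0\}\le\tfrac14g^\top Q^{-1}g+\mathcal C(U,U,U)+C|U|^4$$

for a deterministic symmetric trilinear form $\mathcal C$ with bounded coefficients. For $|U|\le u_0$ this is Taylor's theorem. For $|U|>u_0$ the quartic term dominates the cubic one.

Let $S_i=\sum_{l\le i}X_l$. The increment of $\mathbb E\,\mathcal C(S_i,S_i,S_i)$ at step $i$ is $3\,\mathbb E\,\mathcal C(S_{i-1},X_i,X_i)+O(1)$. The conditional covariance of $X_i$ is a Lipschitz function of $\vartheta_i$. Replacing $\vartheta_i$ by $\vartheta$ in it makes the last expectation zero, and changes it by at most $C\|S_{i-1}\|_2\|\vartheta_i-\vartheta\|_2\le C$. Hence $\mathbb E\,\mathcal C(U,U,U)=O(m^{-2})=O(1/T)$. Combining this with (A1) and (A3) proves the claim. ■

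**Proof of Theorem 1 ii.).** Fix $\phi\in C_c^\infty(\mathcal O)$ with $\int\phi^2=1$, and write $\mathcal I[F]=\int\mathbb E_\vartheta F\,d\vartheta$. Let $\bar p$ be the average price over the horizon. Regard $\varepsilon_t=D_t-\lambda(p_t)$ as a function of $\vartheta$ and the history, and set

$$J=\sum_t(p_t-\bar p)(p_t-\bar p)^\top,\qquad W=\sum_t\varepsilon_t(p_t-\bar p)^\top,$$

$$Z=\sqrt T\,Q^{1/2}(\bar p-p^*),\qquad S=Q^{1/2}W^\top p^*/\sigma_* .$$

Then $\sum_t\Delta(p_t)=\operatorname{tr}(QJ)+|Z|^2$.

Let $\partial_{jl}$ differentiate in the direction of $\vartheta$ that adds $\Sigma e_j(p-\bar p)_l$ to $\lambda(p)$. The log-likelihood has derivative $W_{jl}$ in this direction. So for matrix-valued $F$ with compact support in $\mathcal O$,

$$\mathcal I\langle F,W\rangle=-\mathcal I\Big[\sum_{j,l}\partial_{jl}F_{jl}\Big].\tag{A4}$$

Call a function *regular* if it is a smooth function of $(\vartheta,\bar p)$, compactly supported in $\mathcal O$, that does not depend on $T$ or the policy. By (A4), $\mathcal I\langle F,W\rangle=O(1)$ for each regular $F$. Direct differentiation gives

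$$\partial_{jl}W=-\Sigma e_je_l^\top J,\qquad2Q\,\partial_{jl}p^*=(\Sigma p^*)_je_l-\Sigma e_j(\bar p-p^*)_l .$$

Apply (A4) to $F=\phi^2p^*p^{*\top}WQ/\sigma_*^2$. The derivatives that fall on $W$ sum to $-\phi^2\operatorname{tr}(QJ)$. The others sum to $\langle F',W\rangle$ with $F'$ regular. Hence

$$\mathcal I[\phi^2|S|^2]=\mathcal I[\phi^2\operatorname{tr}(QJ)]+O(1).$$

Next apply (A4) to $F=\sqrt T\phi^2p^*(\bar p-p^*)^\top Q/\sigma_*$. Differentiating the factor $\bar p-p^*$ produces, through $(\Sigma p^*)_je_l$, the term $-\frac12\phi^2d\sigma_*\sqrt T$. Every other term contains a factor $\phi$ and a coordinate of $\sqrt T(\bar p-p^*)$. So for a regular vector $b$,

$$\mathcal I[\phi^2Z^\top S]=\tfrac12\mathcal I[\phi^2d\sigma_*\sqrt T]+\mathcal I[\phi\,b^\top Z].$$

Also $\mathcal I[\phi\,b^\top S]=O(1)$, again by regularity. Combining these facts,

$$\int\phi^2\,(R-d\sigma_*\sqrt T)\,d\vartheta=\mathcal I\big[\phi^2|Z-S|^2+2\phi\,b^\top(Z-S)\big]+O(1)\ge-\mathcal I[|b|^2]-O(1).$$

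The right side is bounded below by a constant. ■

## B Proofs for Section 3

**Proof of Theorem 2.** Steps 1–3 take $O(\delta^{-4}\log^2T+\delta^{-2k}+m\rho^{-4})=O(T^{5/6})$ periods, so they fit in the horizon.

**Analysis of Step 1.** Each net has bounded size. Suppose $|x-p^*|\le h$ at the start of an iteration. Then some net point has $\Delta\le\mu h^2/8$. With probability $1-O(T^{-2})$, all revenue averages are within $\mu h^2/16$ of their means. In that case the selected point has $\Delta\le\mu h^2/4$, so it lies within $h/2$ of $p^*$. The iteration costs $O(h^{-2}\log^2T)$.

Thus, with probability $1-O(1/T)$, Step 1 ends with $|x-p^*|\le\delta$ and costs $O(\delta^{-2}\log^2T)=O(\rho^{-2})$. We work on this event.

**Analysis of Step 2.** This step costs $O(\delta^{2-2k})=O(\rho^{-2})$. On the grid, the revenue averages differ from the Taylor polynomial of $r$ at $x$, of degree $k-1$, by $O(\delta^k)$ plus noise of scale $\delta^k$. In the variable $(p-x)/\delta$, the fit is a fixed linear map that reproduces polynomials of this degree. Hence $e=r-\hat r$ satisfies

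$$|\nabla^je(p)|\le W\delta^{k-j}\qquad\text{for }|p-x|\le3\delta,\quad j=1,2,3,\tag{B1}$$

where $W\ge1$ has uniformly sub-Gaussian tails. We may discard the event $W>\log T$. Until the last line of the proof, we condition on Steps 1 and 2.

Since $\hat r(\hat p_1)\ge\hat r(p^*)$,

$$\mu|\hat p_1-p^*|^2\le e(p^*)-e(\hat p_1)\le W\rho\,|\hat p_1-p^*|.$$

With $H=\hat Q^{-1/2}Q\hat Q^{-1/2}$, this and (B1) give

$$|\hat p_1-p^*|\le CW\rho,\qquad|H-I|+|\sigma(\hat p_1)-\sigma_*|\le CW\kappa.\tag{B2}$$

**The recursion in Step 3.** Put $z_i=\hat Q^{1/2}(\hat p_i-p^*)$ and $\ell_i=(m/i)^{1/4}$. By (2), $\nu$ is of order $\rho^{-2}$ and $\eta_i^2\le C\rho^2\ell_i=o(\delta^2)$. Let $\tau$ be the first $i$ with $|\hat p_i-p^*|>\delta$. Before $\tau$, all posted prices are feasible and lie in the ball of (B1).

The conditional mean of $g_{ij}$ is $v_j^\top\nabla r(\hat p_i)+\beta_{ij}(\hat p_i)$, where

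$$\beta_{ij}(p)=\frac{e(p+\eta_iv_j)-e(p-\eta_iv_j)}{2\eta_i}-v_j^\top\nabla e(p).$$

By (B1) with $j=3$, we have $|\beta_{ij}|\le CW\delta^{k-3}\eta_i^2$ and $|\nabla\beta_{ij}|\le CW\delta^{k-3}\eta_i$ within distance $\delta$ of $p^*$. So for $i<\tau$,

$$z_{i+1}=z_i+\frac1i\big(-Hz_i+b_i+f_i+\xi_i\big).\tag{B3}$$

Here $b_i=\frac12(\beta_{ij}(p^*))_j$ is deterministic under our conditioning. Using (2),

$$|b_i|\le CW\kappa^2\rho\,\ell_i,\qquad|f_i|\le C|z_i|^2+CW\kappa^2\ell_i|z_i|.\tag{B4}$$

The noise $\xi_i$ is a martingale difference, conditionally sub-Gaussian with scale $C\rho$. Its coordinates are conditionally independent, with variances

$$\frac{\sigma(p^+_{ij})^2+\sigma(p^-_{ij})^2}{8\nu}\le\frac{\sigma_*^2+C|z_i|+C\eta_i^2}{4\nu}.\tag{B5}$$

For the analysis, continue (B3) from $\tau$ onward with $f_i=\xi_i=0$. The upper bounds in (B4) and (B5) then hold for every $i$.

Multiplying (B3) by $i$ and summing gives

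$$z_{i+1}=\frac1i\sum_{l\le i}\big[\xi_l+b_l+(I-H)z_l+f_l\big].$$

For large $T$ we have $|(I-H)z_l+f_l|\le|z_l|/8$. For each fixed $q\ge2$, we also have $\|\sum_{l\le i}(\xi_l+b_l)\|_q\le C_qW\rho\sqrt i$ for $i\le m$. Lemma A1 yields

$$\|z_i\|_q\le C_qW\rho/\sqrt i,\qquad i\le m+1.\tag{B6}$$

By Markov's inequality, $\mathbb P(\tau\le m+1)\le(m+1)(C_qW\kappa)^q$. This is $O(1/T)$ for a large fixed $q$, because $\kappa\le T^{-1/12}$. At a cost of $O(1)$, we may therefore evaluate the nonnegative regret bounds below on the continued recursion.

**The cost of Step 3.** Expand $\Delta$ around $\hat p_i$:

$$\Delta(p^+_{ij})+\Delta(p^-_{ij})=2\Delta(\hat p_i)+2\eta_i^2\big[H_{jj}+O(|z_i|)+\mathrm{rem}\big].$$

The remainder is $O(\eta_i)$ if $k=3$. It is $O(\eta_i^2)$ if $k\ge4$, since the cubic terms cancel. In both cases it is $O(\kappa^2\ell_i)$, because $\rho=\kappa^2$ when $k=3$ and $\rho\le\kappa$ always.

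Now use $2n_i\eta_i^2=\nu$, the bound (B6), and $\sum_in_i/i\le C\rho^{-4}$. Since $T^{-1/4}\le\kappa^2$, the expected cost of Step 3 is at most

$$\nu m\operatorname{tr}H+CW^2\rho^{-2}.\tag{B7}$$

**The cost of Step 4.** Take a unit eigenvector of $H$ with eigenvalue $a$, and let primes denote components along it. Solving (B3),

$$z'_{m+1}=w_0z_1'+\frac1a\sum_{l=1}^mw_l(\xi'_l+b'_l+f'_l),\qquad w_l=\frac al\prod_{i=l+1}^m\Big(1-\frac ai\Big),\quad w_0=\prod_{i=1}^m\Big(1-\frac ai\Big).$$

The weights $w_0,\dots,w_m$ sum to one by telescoping. For $l\ge1$,

$$mw_l=a\prod_{i=l+1}^m\Big(1-\frac{a-1}{i-1}\Big).$$

Since $|a-1|\log m=o(1)$, this gives $|mw_l-1|\le C|a-1|(1+\log(m/l))$. In particular all weights, including $w_0=(1-a)w_1/a$, are $O(1/m)$. Therefore

$$\sum_{l=1}^mw_l^2=\frac{1-2w_0}m+\sum_{l=1}^m\Big(w_l-\frac1m\Big)^2\le\frac{1+CW^2\kappa^2}m.$$

We bound the three parts of $z'_{m+1}$ in turn.

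- By (B5) and (B6), the martingale part has variance at most $\sigma_*^2(1+CW^2\kappa^2)/(4a^2\nu m)$.
- The part coming from $z_1$ and the $b_l$ is deterministic, hence orthogonal to the martingale part. Its size is at most $CW\kappa^2\rho=CW\kappa T^{-1/4}$.
- By (B4) and (B6), the part coming from the $f_l$ has $L^2$ norm at most $CW^2(\kappa^2\rho^2\log T+\kappa^3\rho)\le CW^2\kappa^2T^{-1/4}$.

Summing over an eigenbasis,

$$\mathbb E[z_{m+1}^\top Hz_{m+1}]\le\frac{\sigma_*^2}{4\nu m}\operatorname{tr}H^{-1}+CW^4\kappa^2T^{-1/2}.$$

Also $\Delta(\hat p_{m+1})\le z_{m+1}^\top Hz_{m+1}+C|z_{m+1}|^3$, and $T\,\mathbb E|z_{m+1}|^3\le CW^3T^{1/4}$. So Step 4 costs at most

$$\frac{T\sigma_*^2}{4\nu m}\operatorname{tr}H^{-1}+CW^4\rho^{-2}.\tag{B8}$$

**Conclusion.** Let $\tilde H=(\sigma(\hat p_1)/\sigma_*)H$. By (B2), the leading terms of (B7) and (B8) sum to

$$\frac{\sigma_*\sqrt T}2\operatorname{tr}(\tilde H+\tilde H^{-1})\le d\sigma_*\sqrt T+CW^2\kappa^2\sqrt T .$$

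Since $\mathbb EW^4\le C$, the theorem follows from (2). ■

## C Proofs for Section 4

In this appendix $\kappa$ and $\delta$ are free parameters, and $\rho=\kappa\delta$. The constants $C$ do not depend on them.

**Proposition C1** *There is $c_*\in(0,1)$ with the following property. Suppose that*

$$\kappa\le c_*,\qquad\delta\le c_*,\qquad\kappa^2\delta\,T^{1/4}\ge1/c_*,\qquad\rho\le T^{-1/8}.\tag{C1}$$

*Then for every policy there is an infinitely differentiable $\lambda$, with strongly concave revenue and satisfying ii.), such that*

$$R(\pi,\lambda,T)>d\sigma_*\sqrt T+\rho^{-2},\qquad\|\lambda-\lambda^\circ\|_{C^k}\le C_k\,\kappa\delta^{2-k}\quad\text{for all }k\ge2.$$

**Proof of Theorem 3.** Take $\kappa=a\delta^{k-2}$ and $\delta^{2k-3}=T^{-1/4}/(a^2c_*)$. Choose the constant $a\le c_*$ so small that $C_ka\le\epsilon$ and that i.) holds within $C^k$ distance $C_ka$ of $\lambda^\circ$. Then $\rho^{-2}$ is a constant multiple of $T^{\gamma_k}$. Since $\gamma_k>1/4$, condition (C1) holds for large $T$. ■

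**Proof of Proposition C1.**

**The family of curves.** Let $\omega(v)=\exp\{-v^2/(1-v^2)\}$ for $|v|<1$, and $\omega(v)=0$ otherwise. This function is smooth and even, with $\omega(0)=1$, $\omega(v)\le(1-v^2)^+$ and $(v\omega)'\le1$. Let $\Phi$ be the flow defined by

$$\partial_\tau\Phi(u,\tau)=-\omega(\Phi(u,\tau)),\qquad\Phi(u,0)=u.$$

The family has a curvature parameter $\alpha\in[0,\kappa]$ and parameters $\theta=(\theta_0,\dots,\theta_d)\in[-\rho,\rho]^{d+1}$. Write $x=(Q^\circ)^{1/2}(p-p^\circ)$ and $G(v)=v(1+\alpha\omega(v))$. For $i=1,\dots,d$ define

$$\tau_i=\theta_i\sigma(p)/\delta,\qquad v_i=\Phi(x_i/\delta,\tau_i),\qquad\psi_i=\delta\,G(v_i),$$

and set

$$r(p)=r^\circ(p^\circ)+\theta_0-\sum_i\psi_i^2,\qquad\lambda(p)=\lambda^\circ(p)+\frac{\Sigma p}{\sigma(p)^2}\big(r(p)-r^\circ(p)\big).$$

Then $p^\top\lambda(p)=r(p)$.

We have $\psi_i^2-x_i^2=\delta^2F(x_i/\delta,\tau_i,\alpha)$ for a fixed smooth function $F(u,\tau,\alpha)$. This function vanishes when $|u|\ge1$ and when $\tau=\alpha=0$. Also $\alpha$, $\tau_i$ and all $p$-derivatives of $\tau_i$ are $O(\kappa)$. The chain rule gives the stated $C^k$ bounds.

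The equations $v_i=0$ read $x_i=\delta\Phi(0,-\tau_i)$, and their right sides are $O(\rho)$. By Brouwer's theorem they have a solution $p^*$ with $|p^*-p^\circ|\le C\rho$. This point maximizes $r$. For small $c_*$, the $C^2$ bound gives strong concavity and ii.). Thus

$$\mu|p-p^*|^2\le\Delta(p)=\sum_i\psi_i^2 .$$

**Derivatives in the parameters.** Write $\partial_0=\partial/\partial\theta_0$ and $\partial_i=[2(1+\alpha)]^{-1}\partial/\partial\theta_i$ for $i\ge1$. Put

$$\Omega=\frac{G'\omega}{1+\alpha},\qquad\chi=\frac{(G\Omega)'\omega}{1+\alpha},\qquad h_i=\psi_i\,\Omega(v_i).$$

The flow equation gives

$$\partial_ir=\sigma(p)\,h_i,\qquad\partial_ih_i=-\tfrac12\sigma(p)\,\chi(v_i).\tag{C2}$$

For small $c_*$ we have $0\le\Omega\le\omega$. Both $\Omega$ and $\chi$ are even and equal one at zero, so they are within $C\min\{1,v^2\}$ of one.

A subscript $t$ denotes evaluation at $p_t$. From now on $\psi$ and $h$ are the $d\times T$ arrays $(\psi_{it})$ and $(h_{it})$, so the realized regret is $|\psi|^2$. Define the *waste*

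$$A=|\psi|^2-|h|^2\ \ge\ \sum_{i,t}\psi_{it}^2\min\{1,v_{it}^2\}.\tag{C3}$$

Let $\xi_t=(p_t^\top D_t-r(p_t))/\sigma_t$. Given the parameters and the past, $\xi_t$ is standard normal. Up to a term free of $(\alpha,\theta)$, the log-likelihood is $-\frac12\sum_t\xi_t^2$.

Let $\Gamma=(\sum_t\sigma_t^{-2})^{1/2}$, which lies between $c\sqrt T$ and $C\sqrt T$. Let $u_t=1/(\Gamma\sigma_t)$, so that $u\in\mathbb R^T$ is a unit vector. Define a scalar $N$ and vectors $M,Z,S\in\mathbb R^d$ by

$$N=u^\top\xi,\qquad M=h\xi,\qquad Z=hu,\qquad S=M-NZ .$$

The derivatives $\partial_0$ and $\partial_i$ of the log-likelihood are $\Gamma N$ and $M_i$. Moreover $\partial_0N=-\Gamma$ and $\partial_0Z=\partial_0S=0$.

Give the coordinates of $\theta$ independent priors with density $\rho^{-1}\cos^2(\pi\theta_i/(2\rho))$. Let $P\in\mathbb R^d$ collect the derivatives $\partial_1,\dots,\partial_d$ of the log prior density, so that $\mathbb E|P|^2\le C\rho^{-2}$. For fixed $\alpha$, we write $\mathbb E_\theta$ for expectation given $\theta$, and $\mathbb E$ for expectation that includes the prior.

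**The hypothesis and its first consequences.** Suppose, for a contradiction, that

$$R(\pi,\lambda,T)\le d\sigma_*\sqrt T+\rho^{-2}\quad\text{for every curve of the family.}\tag{C4}$$

By (C1), $T^{1/4}\le\rho^{-2}\le\sqrt T$. Hence, uniformly in $\theta$,

$$\mathbb E_\theta|Z|^2\le\mathbb E_\theta|h|^2=\mathbb E_\theta|M|^2\le\mathbb E_\theta|\psi|^2\le C\sqrt T.$$

The variable $N$ has uniformly sub-Gaussian tails, because $|N|\le CT^{-1/2}|\sum_t\xi_t/\sigma_t|$. Since $|Z|^2\le CT$, splitting at $|N|=\log T$ shows that $\mathbb E_\theta[|N||Z|^2]\le C\sqrt T\log T$. The same bound then holds for $\mathbb E_\theta|Z^\top S|$.

Let $V=-\sum_i\partial_iZ_i$. By (C2), $V=(2\Gamma)^{-1}\sum_{i,t}\chi(v_{it})$. We have $|\chi(v_{it})-1|\le C\psi_{it}^2/\delta^2$, and

$$|T/\Gamma-\sigma_*\sqrt T|\le CT^{-1/2}\sum_t|p_t-p^*|\le C|\psi|.$$

Therefore

$$\mathbb E_\theta|2V-d\sigma_*\sqrt T|\le C(\delta^{-2}+T^{1/4})\le C\rho^{-2}.\tag{C5}$$

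**Part 1: the waste is small.** Integration by parts in $\theta_0$ gives

$$\mathbb E[FN]=-\mathbb E[\partial_0F/\Gamma]+O\big(\rho^{-1}T^{-1/2}\sup_\theta\mathbb E_\theta|F|\big).$$

This also holds conditionally on $\theta_1,\dots,\theta_d$. Apply it to $F=Z^\top S$, $F=N|Z|^2$ and $F=|Z|^2$. Since $\log T\le C/\rho$,

$$\mathbb E[NZ^\top S],\qquad\mathbb E[(N^2-1)|Z|^2],\qquad\mathbb E[N|Z|^2]\qquad\text{are all }O(\rho^{-2}).\tag{C6}$$

The conditional version with $F=Z_i$ gives $\mathbb E[NZ^\top P]=O(\rho^{-2})$. As $\mathbb E_\theta M=0$, it follows that $\mathbb E[S^\top P]=O(\rho^{-2})$.

Integration by parts in $\theta_1,\dots,\theta_d$ gives $\mathbb E[Z^\top(M+P)]=\mathbb EV$. With the preceding bounds, this becomes

$$\mathbb E[Z^\top S]=\mathbb EV-\mathbb E[(Z-S)^\top P]+O(\rho^{-2}).$$

By (C6), $\mathbb E|M|^2=\mathbb E|S|^2+\mathbb E|Z|^2+O(\rho^{-2})$. Using also (C5), we obtain the regret decomposition

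$$\mathbb E|\psi|^2=\mathbb E\big[d\sigma_*\sqrt T+A+|Z-S|^2-2(Z-S)^\top P\big]+O(\rho^{-2}).$$

Now $2|(Z-S)^\top P|\le\frac12|Z-S|^2+2|P|^2$. So (C4) forces

$$\mathbb EA+\mathbb E|Z-S|^2\le C\rho^{-2}.\tag{C7}$$

**Part 2: the amount of experimentation is pinned down.** Let $K=|h|^2-|Z|^2$. Let $\varphi$ be any function of the history alone with $|\varphi|\le1$. Integration by parts gives

$$\mathbb E\big[\varphi\,(Z-S)^\top(M+P)\big]=\mathbb E\Big[\varphi\Big(V+\sum_i\partial_iS_i\Big)\Big].\tag{C8}$$

By (C7) and the Cauchy–Schwarz inequality, the left side is $O(T^{1/4}/\rho)$.

We have $S=h(\xi-Nu)$, $\partial_i\xi_t=-h_{it}$ and $\partial_iN=-Z_i$. The vector $\xi-Nu$ is orthogonal to $(1/\sigma_t)_t$. Hence (C2) yields

$$\sum_i\partial_iS_i=-K-\frac12\sum_{i,t}b_{it}(\xi_t-Nu_t),\qquad b_{it}=\sigma_t\chi(v_{it})-\frac{\sigma_*^2}{\sigma_t}.$$

Given $\theta$, the array $b$ is predictable, and $|b|\le C|\psi|/\delta$. Use the martingale isometry for $\sum b_{it}\xi_t$, and the Cauchy–Schwarz inequality for $N\sum b_{it}u_t$. Each has expected absolute value $O(T^{1/4}/\delta)$.

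Let $K^\circ=d\sigma(p^\circ)\sqrt T/2$, and put

$$\eta=\kappa^2+\rho+T^{-1/4}/\rho .$$

By (C1), $\eta\le3c_*\kappa$. From (C5), (C8) and $|\sigma_*-\sigma(p^\circ)|\le C\rho$, we conclude that

$$\big|\mathbb E[\varphi\,(K-K^\circ)]\big|\le C\eta\sqrt T.\tag{C9}$$

**Part 3: the observed dispersion reveals the curvature.** Define the statistic $\hat K=\sum_t|x_t-\bar x|^2$, where $\bar x$ is the average of the $x_t$. It does not involve $(\alpha,\theta)$. We compare $K$ with $(1+\alpha)^2\hat K$. A star denotes evaluation at $p^*$.

The derivative of the flow in its initial point is $\exp\{-\int_0^\tau\omega'(\Phi)\,d\tau'\}$, and $|\omega'(v)|\le C\min\{1,|v|\}$. So for $|\tau|\le C\kappa$,

$$|\Phi(v,\tau)-\Phi(0,\tau)-v|\le C|v|\big(\min\{1,|v|\}+\kappa^2\big).$$

Since $x_i=\delta\Phi(v_i,-\tau_i)$ and $x_i^*=\delta\Phi(0,-\tau_i^*)$, it follows that

$$|x_i-x_i^*-\delta v_i|\le C|\psi_i|\big(\min\{1,|v_i|\}+\kappa^2\big)+C\rho|p-p^*|.$$

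Also $|h_i-(1+\alpha)\delta v_i|\le C|\psi_i|\min\{1,|v_i|\}$. Let $y$ be the array with columns $x_t-x^*$, so that $|y|\le C|\psi|$. By (C3),

$$|h-(1+\alpha)y|\le C\sqrt A+C(\kappa^2+\rho)|\psi|.$$

Now $K$ is the squared norm of $h$ after its rows are projected orthogonally to $u$. So (C7) and the Cauchy–Schwarz inequality give

$$\mathbb E\big|K-(1+\alpha)^2(|y|^2-|yu|^2)\big|\le C\eta\sqrt T.\tag{C10}$$

Let $\bar u=T^{-1/2}(1,\dots,1)^\top$. Then $\hat K=|y|^2-|y\bar u|^2$, so $\mathbb E\hat K\le C\sqrt T$. Choose $C_0$ so that the event $\mathcal B=\{\hat K\le C_0\sqrt T\}$ has probability at least $0.9$ for every $\alpha$. Comparing $\sigma_t$ with the value of $\sigma$ at the average price gives $|u-\bar u|\le C(\hat K/T)^{1/2}$. Hence on $\mathcal B$,

$$\big||yu|^2-|y\bar u|^2\big|\le CT^{-1/4}|\psi|^2 .$$

Combine this with (C9) and (C10), taking $\varphi=\mathbf 1_{\mathcal B}\operatorname{sign}\big((1+\alpha)^2\hat K-K^\circ\big)$. Since $T^{-1/4}\le\eta$,

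$$\mathbb E\big[\mathbf 1_{\mathcal B}\,|(1+\alpha)^2\hat K-K^\circ|\big]\le C\eta\sqrt T.$$

Let $\mathbb P_\alpha$ be the law of the history, averaged over the prior. By Markov's inequality there is $C_1$ such that, for every $\alpha\in[0,\kappa]$,

$$\mathbb P_\alpha(\mathcal A_\alpha)\ge0.8,\qquad\mathcal A_\alpha=\big\{|(1+\alpha)^2\hat K-K^\circ|\le C_1\eta\sqrt T\big\}.\tag{C11}$$

**Part 4: the data cannot reveal the curvature.** Fix $\theta$. The $v_i$ do not depend on $\alpha$. So the revenue functions with curvature parameters $0$ and $\alpha$ differ by at most

$$3\alpha\delta^2\sum_iv_i^2\,\mathbf 1\{|v_i|\le1\}.$$

By (C3), the squares of these differences, summed over the periods, are at most $C\alpha^2\delta^2A$, with $A$ evaluated at curvature parameter $0$. The chain rule and convexity of relative entropy, together with (C7), give

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\alpha)\le C\alpha^2\delta^2\rho^{-2}=C\alpha^2/\kappa^2 .$$

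Take $\alpha=c_1\kappa$, with $c_1\in(0,1)$ so small that this is at most $1/2$. By Pinsker's inequality, the total variation distance between $\mathbb P_0$ and $\mathbb P_\alpha$ is at most $1/2$.

None of the constants so far depends on $c_*$, once $c_*$ is below a fixed threshold. For small $c_*$, a history in both $\mathcal A_0$ and $\mathcal A_\alpha$ would satisfy $\hat K\ge K^\circ/2$ and $\alpha\hat K\le C_1\eta\sqrt T$. This would imply $c_1\kappa\le C\eta\le3Cc_*\kappa$, which fails when $c_*$ is small enough.

The two events are therefore disjoint. By (C11), the total variation distance is at least $0.6$. This contradiction shows that (C4) is false. ■
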